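# Information Limits of Minimal Separating Sets in Stationary Autoregressive Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a stationary time series in which every variable is caused by its own predecessor, with no hidden variables or contemporaneous effects. Gao et al. [2026] showed that a minimal separating set containing the target's predecessor locates all of the target's parents up to one time step. Recognizing such a set requires a gap between zero and nonzero conditional mutual information. We ask how large this gap, the *margin*, can be when the graph is fixed, tests look back $L$ steps, and the process is chosen as favorably as possible for that $L$.

Suppose that there are at least two series and one of them is an ancestor of all the others. Over a sufficiently large fixed alphabet, the best margin for recognizing minimal separating sets is $\Theta(L^{-2})$. The best margin for deciding all d-separations between a target and its window is $\Theta(L^{-(c+1)})$, where $c$ counts the strongly connected components of the summary graph that receive an edge other than a lag-1 self-edge.

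Two examples delimit the first rate. For a target fed by $k$ independent two-series branches, every fixed alphabet gives margin $O(L^{-k/4}\log L)$. For a graph with two series, every nondegenerate linear Gaussian model gives margin $O((8/9)^L)$.

## 1 INTRODUCTION

Constraint-based causal discovery reads a graph from conditional independence (CI) tests. Most methods for time series, including PCMCI [Runge et al., 2019], use a separating set only as evidence that an edge is absent. Gao et al. [2026] extract more from it. They call a minimal separating set $\mathbf M$ between $X_s$ and $Y_t$ a *Lag-Anchored Separating Set* if it contains $Y_{t-1}$. Under stationarity and lag-1 self-causation, they prove that $\mathbf{PA}(Y_t)\subseteq \mathbf M\cup\mathbf M_{+1}$, where $\mathbf M_{+1}$ is $\mathbf M$ shifted forward by one step. Their algorithm, MSSD, is built on this inclusion.

The guarantee assumes an exact CI oracle. The first limitation its authors list is that dependence along long paths may be weak, so that a set appears to separate when it does not. One could try to exclude this by assuming that all relevant dependences exceed a threshold. It is then necessary to know which thresholds can be met by any process at all.

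We study this question for a fixed graph and a growing window length $L$. Our contributions are as follows.

1. **The optimal margin for minimal separating sets.** If some edge joins two different series, the margin is $O(H/L^2)$, where $H$ bounds the entropy of a variable. We construct stationary processes that attain this rate. The alphabet is independent of $L$ if the graph is *rooted*, meaning that one series is an ancestor of all the others. For other graphs our alphabet grows with $L$.
2. **The exact exponent for faithfulness.** On rooted graphs, the best margin over all d-connected tests is $\Theta(L^{-(c+1)})$ for a large enough fixed alphabet. The exponent is $n$ for a lag-1 chain of $n$ series. Recognizing minimal separating sets can therefore be less demanding than faithfulness by an arbitrarily large power of $L$.
3. **Two obstructions.** Without a root, a fixed alphabet can force decay faster than any prescribed power of $L$. With linear Gaussian mechanisms, two series can force exponential decay for all coefficients.

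### 1.1 Related Work

Besides Gao et al. [2026], lag-1 self-edges are exploited by Mastakouri et al. [2021] and Fesanghary [2026]. Franquesa Monés et al. [2026] bound the number of CI tests needed for discovery. Our subject is the strength of the dependence being tested.

Thresholded, or *strong*, faithfulness was introduced by Zhang and Spirtes [2003]. Mazaheri et al. [2025] consider information-theoretic measures for it. The closest negative result is that of Uhler et al. [2013], who show that a large volume of Gaussian parameters violates strong faithfulness. A volume bound leaves open whether well-chosen parameters do better. Our upper bounds hold for every process in the stated class. On the positive side, faithful distributions are typical on finite graphs [Meek, 1995, Boeken et al., 2024], but these results give no optimal margin. We know of no earlier matching bounds for stationary time series.

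Several ingredients are classical. Lemma 2.5 follows from the standard expansion of the mutual information between past and future [Crutchfield and Feldman, 2003]. Random binary flows detect cuts in Pritchard and Thurimella [2011], and are related to the Benaloh–Rudich secret-sharing scheme for connectivity [see Beimel, 2011]. Products of independent witnesses of dependence appear in Geiger and Pearl [1990]. To obtain a fixed alphabet, we replace such a product by one flow that is switched at rare random times.

## 2 DEPENDENCE MARGINS OF MINIMAL SEPARATING SETS

Section 2.1 defines the margins, Section 2.2 gives the assumptions, and Section 2.3 states the results.

### 2.1 Preliminaries

The graph $\mathcal G$ has nodes $X^i_t$ for $i\in[n]$ and $t\in\mathbb Z$. Letters such as $X,Y,Z$ denote series, which need not be distinct. The set $\mathrm{An}(\mathbf S)$ consists of $\mathbf S$ and its ancestors. Logarithms are in base 2. For a discrete process, $H:=\max_i H(X^i_t)$.

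**Definition 2.1 (Rooted Graph).** The *summary graph* has an edge $i\to j$ whenever $\mathcal G$ has an edge from series $i$ to series $j$. We call $\mathcal G$ *rooted* if some series reaches all the others in the summary graph. A strongly connected component is *bare* if it is a single series $Y$ with $\mathbf{PA}(Y_t)=\{Y_{t-1}\}$. The number of components that are not bare is $c=c(\mathcal G)$.

In a rooted graph, only the unique source component can be bare.

**Definition 2.2 (Approximate Minimal Separating Set).** An *$L$-test* is a triple $(X_s,Y_t,\mathbf M)$ in which $X_s\notin\mathbf M$, and $X_s$ and all nodes of $\mathbf M$ have times in $[t-L,t-1]$. The set $\mathbf M$ is *$\varepsilon$-minimal* if $I(X_s;Y_t\mid\mathbf M)\le\varepsilon$ and no proper subset satisfies this inequality.

The first stage of MSSD uses $L$-tests with $L=\tau_{\rm ub}+1$, where $\tau_{\rm ub}$ is the user's bound on the lags.

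**Definition 2.3 (Margins).** With both minima taken over $L$-tests, put
$$\lambda_{\rm sep}:=\min\{I(X_s;Y_t\mid\mathbf M):\text{no subset of }\mathbf M\text{ d-separates }X_s\text{ and }Y_t\},$$
$$\lambda_{\rm all}:=\min\{I(X_s;Y_t\mid\mathbf M):\mathbf M\text{ does not d-separate }X_s\text{ and }Y_t\}.$$

Subsets include $\mathbf M$ itself, so $\lambda_{\rm all}\le\lambda_{\rm sep}$.

### 2.2 Assumptions

The following hold throughout.

**Assumption A1 (Graph).** The graph is invariant under time shifts, every edge has a lag in $[1,\tau]$, and every edge $X^i_{t-1}\to X^i_t$ is present.

**Assumption A2 (Process).** The process is strictly stationary, and every d-separation among finite sets of nodes holds as a conditional independence.

Assumption A1 collects the graphical assumptions of Gao et al. [2026]. We do not assume faithfulness, since the margins measure it. Asymptotic notation refers to $L\to\infty$. Constants may depend on $\mathcal G$ and on a fixed alphabet size $q$, but not on the process. The process itself may depend on $L$.

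### 2.3 Theoretical Guarantees

We give sketches of the longer proofs here and complete them in Appendix A. Lemma 2.4 shows that $\lambda_{\rm sep}$ is exactly the tolerance that minimal separating sets allow.

**Lemma 2.4 (Tolerance).** *Let $\varepsilon\ge0$. Among $L$-tests, the $\varepsilon$-minimal sets coincide with the minimal d-separating sets if and only if $\varepsilon<\lambda_{\rm sep}$.*

*Proof.* Let $\varepsilon<\lambda_{\rm sep}$. Every d-separating set has information zero, and every set with information at most $\varepsilon$ contains a d-separating set. The two families therefore have the same minimal members. If $\varepsilon\ge\lambda_{\rm sep}$, a set attaining $\lambda_{\rm sep}$ has an $\varepsilon$-minimal subset, and this subset does not d-separate. □

Lemma 2.5 places a ceiling on the tolerance.

**Lemma 2.5 (Quadratic Ceiling).** *If some edge joins two different series and $L\ge2$, every discrete process satisfies $\lambda_{\rm sep}\le 2n\tau H/L^2$.*

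*Proof sketch.* About $L^2/2$ tests straddle a given time. By the chain rule, they share the entropy of $\tau$ time slices. See Appendix A.2. □

Theorem 2.6 shows that the ceiling can be reached.

**Theorem 2.6 (Optimal Margin for Minimal Separating Sets).**

*(a) For every graph and every $L$, some stationary structural causal model (SCM) has $\lambda_{\rm sep}\ge1$ and $H=O(L^2)$.*

*(b) Let $\mathcal G$ be rooted with $n\ge2$. There is a $q_0(\mathcal G)$ such that, for each fixed $q\ge q_0$, the supremum of $\lambda_{\rm sep}$ over processes with at most $q$ values per variable is $\Theta(L^{-2})$.*

*Proof sketch.* A random binary flow on $\mathrm{An}(X_s,Y_t)$ gives one bit of information for every $\mathbf M$ that contains no separating set. Part (a) runs one flow for each pair. Part (b) runs a single flow and waits for two events, each of probability $\Theta(1/L)$, to give it the right shape. See Section 3 and Appendix A.3. □

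Theorem 2.7 gives the corresponding rate for faithfulness.

**Theorem 2.7 (Exact Faithfulness Exponent).** *Let $\mathcal G$ be rooted. Every discrete process satisfies $\lambda_{\rm all}=O(H/L^{c+1})$. For each fixed $q\ge q_0(\mathcal G)$, the supremum of $\lambda_{\rm all}$ over processes with at most $q$ values per variable is $\Theta(L^{-(c+1)})$. For $n\ge2$, the same stationary SCMs attain this rate and that of Theorem 2.6(b).*

*Proof sketch.* Conditioning on a collider opens a passage into a downstream component, at a time that can be chosen in $\Theta(L)$ ways. The chain rule divides the available information among these choices, once for each component. The construction needs one rare event for each such division. See Appendices A.3 and A.4. □

The root in Theorem 2.6(b) cannot be dispensed with. Let $\mathcal G_k$ have series $Y$ and $U^i,Z^i$ for $i\in[k]$. Its edges are the lag-1 self-edges, $U^i_{t-1}\to Z^i_t$, and $Z^i_{t-1}\to Y_t$. It describes a river with $k$ tributaries and two gauges on each.

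**Theorem 2.8 (Independent Tributaries).** *Fix $k$ and $q$. On $\mathcal G_k$, every process with at most $q$ values per variable satisfies $\lambda_{\rm sep}=O(L^{-k/4}\log L)$.*

*Proof sketch.* A suitable set forces the dependence to cross the window once in every tributary. Stationarity makes each crossing weak, and independence makes the losses multiply. See Appendix A.5. □

Gaussian models miss the optimal rate even on a rooted graph.

**Theorem 2.9 (Gaussian Models).** *Consider the graph with edges $Z_{t-1}\to Z_t$, $Y_{t-1}\to Y_t$ and $Z_{t-1}\to Y_t$. For $L\ge3$, every stationary linear Gaussian SCM on it with positive noise variances satisfies $\lambda_{\rm sep}\le7\,(8/9)^{L-2}$.*

*Proof sketch.* If the cross edge is strong, observing $Y$ weakens the path along $Z$. If it is weak, a path that repeatedly changes series loses a constant factor at each repetition. See Appendix A.6. □

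**Putting Things Together.** For a lag-1 chain $X^1\to\dots\to X^n$ with $n\ge2$, the optimal margins over a large fixed alphabet have orders $L^{-2}$ and $L^{-n}$. Adding a second self-lag to $X^1$ changes the latter to $L^{-(n+1)}$, the smallest order possible for a rooted graph on $n$ series. Adding an edge from $X^n$ back to $X^1$ changes it to $L^{-2}$.

**Comparison with PCMCI.** The tests that keep a true edge in place face no such ceiling. Give each edge an independent fair bit, generated by the parent and copied by the child. Every adjacent pair then shares at least one bit under every conditioning set, for all $L$. Lemma 2.5 thus quantifies the observation of Gao et al. that identifying a separating set is harder than deciding whether one exists.

## 3 THE SWITCHED-FLOW PROCESS

This section constructs the process used for rooted graphs. Put $\Delta:=n\tau$ and
$$\eta:=\frac1{10(L+5\Delta+2)}.$$

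**Stage 1: Control.** A *letter* is an element of $\{0,1,2\}^n$. It declares each series inactive (0), active (1), or active and marked (2). A *word* is a sequence of $\Delta+2$ letters. Let $N$ be the number of words.

At each time, independently, a *trigger* occurs with probability $\eta$ and carries a uniformly random word. If the last trigger up to time $v$ occurred at $u$ with word $w$, set
$$K_v:=(w,a),\qquad a:=\min(v-u+1,\Delta+2).$$
The letter $\sigma_v$ in force at time $v$ is the $a$th letter of $w$. A trigger therefore plays its word and then holds the last letter.

Choose a root series and a spanning tree of the summary graph directed away from it, with one lag of $\mathcal G$ for each tree edge. Let $\delta_i\le\Delta-\tau$ be the total lag from the root to series $i$. The variable $X^i_v$ stores
$$K_u\quad\text{for }v-\Delta-1\le u\le v+\Delta-\delta_i. \tag{1}$$
The root obtains these values from its predecessor and its own noise, which supplies the trigger for time $v+\Delta$. Every other series copies them from its tree parent. Each node thus knows its own status and that of its children.

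**Stage 2: Flow.** Each variable also stores one bit for each outgoing edge, and one further bit called its *drain*. Sums of bits are taken modulo 2.

**Algorithm 1** Mechanism of $X^i_v$

1. Obtain the control values (1).
2. If the node is inactive, set all its bits to 0 and stop.
3. Open the edges to its active children. Also open its drain if the node is marked or has no active child.
4. Draw the open bits uniformly, subject to their sum being equal to the sum of the bits on the incoming edges. Set the other bits to 0.

Only $\eta$ depends on $L$. The number of values per variable is bounded by a constant $q_0(\mathcal G)$.

**Practical Considerations.** The information $I=I(X_s;Y_t\mid\mathbf M)$ is the Kullback–Leibler divergence to a law under which the CI holds. Consider a test with level $\alpha$ under all such laws, applied to $T$ independent copies of the window. By Pinsker's inequality, its power is at most $\alpha+\sqrt{TI\ln2/2}$. Each upper bound on a margin therefore gives a reciprocal lower bound on the sample size needed for all the corresponding tests to have nontrivial power.

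## 4 CONCLUSION

On rooted autoregressive graphs with at least two series and a large fixed alphabet, minimal separating sets can be recognized at tolerance $\Theta(L^{-2})$ and no larger. Faithfulness over the same window has optimal tolerance $\Theta(L^{-(c+1)})$. These rates bound any version of the Lag-Anchored Separating Set guarantee that assumes all minimal separating sets, or all d-separations, in the window are recognized correctly. Limitations are listed in Appendix B.

# Appendix

## A Theoretical Guarantees

### A.1 Graphical Facts

A walk may traverse edges in either direction. It is *$\mathbf M$-free* if none of its edges has its tail in $\mathbf M$. To *descend* a series is to follow its lag-1 edges backward in time.

**Fact A.1** [Darwiche, 2009, Theorem 4.1]. *Let $\mathbf X,\mathbf Y,\mathbf M$ be disjoint finite sets. Then $\mathbf X$ and $\mathbf Y$ are d-connected given $\mathbf M$ if and only if an $\mathbf M$-free walk joins them inside $\mathrm{An}(\mathbf X\cup\mathbf Y\cup\mathbf M)$.*

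The finite statement applies to $\mathcal G$ because either witness lies in a finite time interval.

It follows that *no subset of $\mathbf M$ separates $X_s$ and $Y_t$ if and only if an $\mathbf M$-free walk joins them inside $\mathrm{An}(X_s,Y_t)$*. Indeed, such a walk serves for every subset. For the converse, apply Fact A.1 to $\mathbf M\cap\mathrm{An}(X_s,Y_t)$.

**Fact A.2.** *Let $\mathbf B,\mathbf P,\mathbf U$ be disjoint finite sets. Suppose that every parent of a node in $\mathbf B$ lies in $\mathbf B\cup\mathbf P$, and that $\mathbf P\cup\mathbf U$ contains no descendant of $\mathbf B$. Then $\mathbf B\perp\!\!\!\perp\mathbf U\mid\mathbf P$.*

*Proof.* Consider the last exit from $\mathbf B$ of a path to $\mathbf U$. If it goes to a parent, that parent is a non-collider in $\mathbf P$. If it goes to a child, the path later meets a collider that descends from $\mathbf B$. Neither this collider nor any of its descendants is in $\mathbf P$. In both cases the path is blocked. □

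**Lemma A.3 (Truncation).** *Let $(X_s,Y_t,\mathbf M)$ be an $L$-test, and let $\mathbf A=\mathrm{An}(\mathbf S)$ for a set $\mathbf S$ with times in $[t-L,t]$. If an $\mathbf M$-free walk joins $X_s$ and $Y_t$ in $\mathbf A$, then one does so using only times at least $t-L-3\Delta$.*

*Proof.* Suppose that the walk visits a time before $t-L$. Let $p$ and $p'$ be its first and last nodes at such times. Both have time at least $t-L-\tau$. Their series are joined by an undirected summary path with at most $n-1$ edges, through series that meet $\mathbf A$. Each of these series reaches $\mathbf S$ with total lag less than $\Delta$, so it lies in $\mathbf A$ at all times up to $t-L-\Delta$.

Descend from $p$ to time $t-L-2\Delta$. Follow the summary path, which moves time by less than $\Delta$, and then ascend to $p'$. This replacement stays in $\mathbf A$, within the required times, and before every node of $\mathbf M$. □

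### A.2 Proof of Lemma 2.5

Let $Z_{t-d}\to Y_t$ be an edge with $Z\ne Y$, and put
$$a_\ell:=I(Y_{t-\ell};Y_t\mid Y_{t-\ell+1},\dots,Y_{t-1}).$$
The walk $Y_{t-\ell}\leftarrow Z_{t-\ell-d}\to\dots\to Z_{t-d}\to Y_t$ shows that $a_\ell\ge\lambda_{\rm sep}$ for $\ell\le L$. Two applications of the chain rule give
$$\sum_{\ell=1}^L\ell\,a_\ell\le\sum_{s=1-L}^{0}\sum_{t=1}^{L}a_{t-s}=I(Y_{1-L},\dots,Y_0;\,Y_1,\dots,Y_L).$$
By Fact A.2, the right side is at most the entropy of the slices at times $1-\tau,\dots,0$, hence at most $n\tau H$. Since $\sum_{\ell=2}^L\ell\ge L^2/2$, some $\ell\in[2,L]$ has $a_\ell\le2n\tau H/L^2$. □

The resulting set $\mathbf M$ contains $Y_{t-1}$, while $\mathbf M\cup\mathbf M_{+1}$ misses every parent from another series.

### A.3 The Constructions

Let $\mathbf A$ be a finite set of nodes containing $X_s$ and $Y_t$. A *sink* of $\mathbf A$ is a node with no child in $\mathbf A$, and we assume that $Y_t$ is one. Attach a drain to $X_s$ and to every sink. The *outlets* of a node are its outgoing edges within $\mathbf A$, together with its drain if it has one.

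In time order, each node draws uniform bits on its outlets, subject to their sum being equal to the sum on its incoming edges within $\mathbf A$. We call this the *random flow* on $\mathbf A$. Write $\phi_{\mathbf M}$ for the outlet bits of the nodes in $\mathbf M\cap\mathbf A$, and $d_X,d_Y$ for the drain bits of $X_s,Y_t$.

**Lemma A.4 (Random Flow).** *Suppose that $\mathbf M$ excludes $X_s,Y_t$ and contains every other sink, and that an $\mathbf M$-free walk joins $X_s$ and $Y_t$ in $\mathbf A$. Then $d_X+d_Y$ is the sum of the drain bits in $\mathbf M$, and $d_X$ is uniform given $\phi_{\mathbf M}$.*

*Proof.* Add the conservation equations of all nodes. Each edge occurs twice, so the drain bits sum to zero. This proves the first claim.

All assignments satisfying conservation are equally likely. Flip each edge once for every traversal by the walk, and flip $d_X$ and $d_Y$. This bijection preserves conservation and $\phi_{\mathbf M}$, and it changes $d_X$. □

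*Proof of Theorem 2.6(a).* For every pair with $1\le t-s\le L$, run an independent random flow on the part of $\mathrm{An}(X_s,Y_t)$ at times at least $t-L-3\Delta$. Each variable stores its outlet bits in all these flows, indexed by relative time.

This is a stationary SCM. Each flow is a Bayesian network on a subgraph of $\mathcal G$, and conditional mutual information adds over independent flows. Hence A2 holds. The only possible sinks of a flow are $X_s$ and $Y_t$, so Lemmas A.3 and A.4 give $\lambda_{\rm sep}\ge1$. Finally, a variable takes part in at most $n^2L(L+3\Delta+1)$ flows and stores at most $\Delta+1$ bits for each. □

We now turn to the process of Section 3.

**Lemma A.5 (Validity).** *On a rooted graph, the switched-flow process satisfies A2.*

*Proof.* Almost surely, there are runs of $\tau$ all-zero letters arbitrarily far in the past. Such a run erases the effect of all earlier flow bits. The recursion therefore has a unique solution, which is a time-invariant function of present and past noise. In particular, it is strictly stationary.

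Suppose that $\mathbf M$ d-separates finite sets $\mathbf X$ and $\mathbf Y$, and let $\mathbf A=\mathrm{An}(\mathbf X\cup\mathbf Y\cup\mathbf M)$. Partition $\mathbf A$ into classes connected by $\mathbf M$-free walks in $\mathbf A$. Let $\mathbf D$ be the part of $\mathbf A$ in $\tau$ consecutive slices preceding all three sets. Every node of $\mathbf D$ has an ancestor in the root series, so $\mathbf D$ lies in one class.

From these slices onward, the law of $\mathbf A$ is the law of $\mathbf D$ multiplied by the conditional laws of the later nodes given their parents. Once the values of $\mathbf M$ are fixed, each factor involves only one class. By Fact A.1, no class meets both $\mathbf X$ and $\mathbf Y$. The conditional independence follows. □

**Lemma A.6 (Margins of the Switched Flow).** *On a rooted graph, the switched-flow process satisfies*
$$\lambda_{\rm sep}\ge\frac1{3N}\Big(\frac\eta N\Big)^2,\qquad\lambda_{\rm all}\ge\frac1{3N}\Big(\frac\eta N\Big)^{c+1}.$$

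*Proof.* Fix a test in the relevant minimum. Put $\mathbf S=\{X_s,Y_t\}$ for $\lambda_{\rm sep}$, and $\mathbf S=\{X_s,Y_t\}\cup\mathbf M$ for $\lambda_{\rm all}$. Let $\mathbf A=\mathrm{An}(\mathbf S)$. In both cases, all sinks of $\mathbf A$ lie in $\mathbf S$, and an $\mathbf M$-free walk joins $X_s$ and $Y_t$ in $\mathbf A$.

**Step 1: The desired letters.** Let $\sigma^*$ assign status 2 to $X_s$, status 1 to the rest of $\mathbf A$, and status 0 elsewhere. There is one *exceptional case*: when bounding $\lambda_{\rm all}$ with $Y$ a bare source, we also assign status 1 to every $Y_v$ with $v>t$.

For each component $C$ meeting $\mathbf A$, choose a latest node of $\mathbf S$ whose series is reachable from $C$. Call it a *key*, and let $v_C$ be its time. Each series $i\in C$ meets $\mathbf A$ in a half-line $(-\infty,r_i]$ with $v_C-\Delta<r_i\le v_C$. We also make $X_s$ a key. In the exceptional case, we omit the key of the source component. Then every time $v$ with $\sigma^*_v\ne\sigma^*_{v-1}$ lies in $[v'-\Delta,v'+1]$ for some key time $v'$.

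For $\lambda_{\rm sep}$ there are at most two keys. For $\lambda_{\rm all}$ there are at most $c+1$. This is immediate if the source is not bare. If it is bare, its key is either omitted or equal to $Y_t$, which is then also the key of the component of $Y$.

**Step 2: An observable event.** Let $u_1<\dots<u_\kappa$ be the distinct key times minus $\Delta$. Let $w_j=(\sigma^*_{u_j},\dots,\sigma^*_{u_j+\Delta+1})$. Before $u_1$, the sequence $\sigma^*$ is constant. Let $w_0$ consist of $\Delta+1$ all-zero letters followed by this constant letter. Define
$$E:=\{K_{u_1-1}=(w_0,\Delta+2)\}\cap\bigcap_{j=1}^{\kappa}\{K_{u_j}=(w_j,1)\}.$$
Independence of the triggers gives
$$\mathbb P(E)=\frac{(1-\eta)^{\Delta+1}}N\Big(\frac\eta N\Big)^\kappa\ge\frac{0.9}N\Big(\frac\eta N\Big)^\kappa.$$

By (1), each condition in $E$ can be read from a key. Thus $E$ is the intersection of three events, determined by $X_s$, $Y_t$ and $\mathbf M$ respectively. Conditioning on a function of either argument cannot increase mutual information. Writing $I_E$ for information under $\mathbb P(\cdot\mid E)$, we obtain
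$$I(X_s;Y_t\mid\mathbf M)\ge\mathbb P(E)\,I_E(X_s;Y_t\mid\mathbf M). \tag{2}$$

**Step 3: One bit on a likely event.** Let $F$ be the event that $[t-L-4\Delta-1,\,t+\tau]$ contains no trigger except at the times $u_j$. Given $E$, each other time has a trigger with probability at most $\eta$. Hence $\mathbb P(F\mid E)\ge0.9$.

Fix a trigger sequence in $E\cap F$, and let $u_0$ be the last trigger time before $u_1$. All nodes at times in $[u_0,u_0+\Delta]$ are inactive. By Step 1, $\sigma=\sigma^*$ on $[u_0+\Delta+1,t+\tau]$. Moreover, $u_0+\Delta+1<t-L-3\Delta$.

Algorithm 1 therefore generates the random flow on the part of $\mathbf A$ after time $u_0+\Delta$. In the exceptional case, the edge $Y_t\to Y_{t+1}$ serves as the drain of $Y_t$. No other flow leaves $\mathbf A$ in that case, because $Y$ is bare. In all cases, the nodes of $\mathbf M\setminus\mathbf A$ have zero flow bits.

Lemmas A.3 and A.4 apply to every such trigger sequence. On $E\cap F$, the bit $d_X$ is consequently uniform given $\mathbf M$, and it is a fixed function of $d_Y$ and $\mathbf M$. So $I_{E\cap F}(X_s;Y_t\mid\mathbf M)\ge1$. The indicator $\mathbf 1_F$ has entropy below $0.47$ given $E$, which yields
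$$I_E(X_s;Y_t\mid\mathbf M)\ge I_E(X_s;Y_t\mid\mathbf M,\mathbf 1_F)-0.47\ge0.43.$$
Substitute this in (2), with $\kappa\le2$ or $\kappa\le c+1$. □

Lemmas 2.5, A.5 and A.6 prove Theorem 2.6(b) and the attainment claims of Theorem 2.7.

### A.4 The Upper Bound in Theorem 2.7

We find $\Omega(L^{c+1})$ d-connected tests whose informations sum to at most $n\tau H$.

**Step 1: The tests.** List the components topologically as $S_1,\dots,S_m$, and put $\mathcal A_i=S_1\cup\dots\cup S_i$. Each $\mathcal A_i$ is closed under parents and is connected in the undirected summary graph. Fix a series $Y\in S_1$. For $i<m$, choose an edge $Z^i_v\to C^i_{v+\ell_i}$ of smallest lag from $\mathcal A_i$ to $S_{i+1}$. Put $Z^m=Y$.

Let $h=\lfloor(L-3m\Delta)/(m+1)\rfloor$, with $L$ large enough that $h>2\tau$. Set $b_i=-3i\Delta-(i-1)h$. We call $(b_i-h,b_i]$ *block $i$* and $(b_i,b_i+3\Delta]$ *gap $i$*. Let $\mathbf W_i$ consist of the nodes of $\mathcal A_i$ in block $i$. For $j\in J_i:=(b_i-h+\tau,\,b_i-\tau]$, define
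$$\mathbf D_i(j):=(\mathcal A_i\times[j-\tau,j])\setminus\{Z^i_j\},\qquad \mathbf N_i(j):=\mathbf D_i(j)\cup\{C^i_{j+\ell_i}\},$$
except that $\mathbf N_m(j):=\mathbf D_m(j)$. These sets lie in block $i$.

Choose $T'\subseteq T\subseteq[1,h]$ as follows.

- If $S_1$ is bare, take $T=T'=\{1\}$.
- If $|S_1|\ge2$, take $T=T'=[1,h]$.
- Otherwise $S_1=\{Y\}$ has a self-lag $\ell\ge2$. Let $T$ consist of the non-multiples of $\ell$, and $T'$ of the times congruent to 1 modulo $\ell$.

Put $\mathbf Q_t=\{Y_v:v\in T,\ v<t\}$. For $t\in T'$ and $\mathbf j\in J_1\times\dots\times J_m$, consider the triple $(Y_{j_m},Y_t,\mathbf M_{t,\mathbf j})$, where
$$\mathbf M_{t,\mathbf j}:=\mathbf Q_t\cup\mathbf N_1(j_1)\cup\dots\cup\mathbf N_m(j_m).$$
These are $L$-tests by the choice of $h$. Their number is $|T'|(h-2\tau)^m=\Omega(L^{c+1})$.

**Step 2: They are d-connected.** Write $\mathbf M=\mathbf M_{t,\mathbf j}$, which has no node in any gap. We build an $\mathbf M$-free walk from $Y_t$ inside $\mathrm{An}(\{Y_t\}\cup\mathbf M)$.

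The walk first reaches a node of $S_1$ at time $b_1+\Delta$. In the first case above, it descends $Y$. In the second, it moves to a parent in another series and descends that series. In the third, it follows $Y_t\leftarrow Y_{t-1}\leftarrow Y_{t-1-\ell}\leftarrow\dots\leftarrow Y_0$ and then descends.

Suppose that it has reached $\mathcal A_i$ at time $b_i+\Delta$. Every node of $\mathcal A_i$ up to time $b_i+2\Delta$ is an ancestor of $Y_t$ or of some $C^{r}_{j_r+\ell_r}$ with $r<i$. Follow an undirected summary path with at most $n-1$ edges within $\mathcal A_i$ to the series $Z^i$. This stays at times in $(b_i,b_i+2\Delta)$. Then descend to $Z^i_{j_i}$.

If $i=m$, the walk is complete. Otherwise, take the edge to $C^i_{j_i+\ell_i}$ and descend $C^i$ to time $b_{i+1}+\Delta$. No edge used has its tail in $\mathbf M$, so Fact A.1 gives d-connection.

**Step 3: They share their information.** Let $\mathbf Q$ be any set of nodes of $\mathcal A_i$ at times in $(b_i,t)$. We claim that
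$$I(Y_t;\mathbf W_i\mid\mathbf Q)\ge\sum_{j\in J_i}I(Y_t;Z^i_j\mid\mathbf Q,\mathbf D_i(j)). \tag{3}$$
Order $\mathbf W_i$ by time, with $Z^i$ last in each slice. Apply the chain rule and keep the terms for $Z^i_j$ with $j\in J_i$. The nodes before time $j-\tau$ can be dropped from the conditioning, by Fact A.2 with $\mathbf B=\mathcal A_i\times[j,t]$ and $\mathbf P=\mathcal A_i\times[j-\tau,j-1]$. This proves (3).

For $i<m$, apply Fact A.2 again, with
$$\mathbf B=\mathcal A_i\times(j,t],\qquad\mathbf P=\mathbf D_i(j)\cup\{Z^i_j\},\qquad\mathbf U=\mathbf W_{i+1}\cup\{C^i_{j+\ell_i}\}.$$
The node $C^i_{j+\ell_i}$ does not descend from $\mathbf B$, because a directed path to it would enter $S_{i+1}$ by an edge of lag at least $\ell_i$. Since $\mathbf Q\cup\{Y_t\}\subseteq\mathbf B$,
$$I(Y_t;Z^i_j\mid\mathbf Q,\mathbf D_i(j))=I(Y_t;Z^i_j,\mathbf U\mid\mathbf Q,\mathbf D_i(j))\ge I(Y_t;\mathbf W_{i+1}\mid\mathbf Q,\mathbf N_i(j)). \tag{4}$$

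Starting from $\mathbf Q=\mathbf Q_t$, alternate (3) and (4). Summing over $t$ gives
$$\sum_{t\in T'}\sum_{\mathbf j}I(Y_{j_m};Y_t\mid\mathbf M_{t,\mathbf j})\le\sum_{t\in T}I(Y_t;\mathbf W_1\mid\mathbf Q_t)=I\big((Y_t)_{t\in T};\mathbf W_1\big)\le n\tau H.$$
The last inequality is obtained as in Appendix A.2. Dividing by the number of tests completes the proof. □

When the source is bare, these conditioning sets have at most $n^2(\tau+1)$ elements, regardless of $L$.

### A.5 Proof of Theorem 2.8

We use two inequalities from Cover and Thomas [2006]. For laws $P,Q$ on $r$ points with $\theta=\|P-Q\|_1$, Pinsker's inequality gives $\theta^2\le2\ln2\cdot D(P\|Q)$. If $\theta\le1/2$, then also $|H(P)-H(Q)|\le\theta\log(r/\theta)$.

**Step 1: The test.** Take $t=L$ with $L$ large. Choose distinct times $e_0,\dots,e_k$ that alternate between $[2,k+1]$ and $[L-k,L-1]$, ending with $e_k=L-1$. Let $\mathbf M$ contain:

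- all nodes at time 0;
- $Y_1,\dots,Y_{L-1}$;
- every $Z^i_v$ with $1\le v<L$ and $v\notin\{e_{i-1},e_i\}$.

We test $X:=Z^1_{e_0}$ against $Y_L$. The series $U^i$ joins $Z^i_{e_{i-1}}$ to $Z^i_{e_i}$. Consecutive branches are joined by $Z^i_{e_i}\to Y_{e_i+1}\leftarrow Z^{i+1}_{e_i}$, and finally $Z^k_{L-1}\to Y_L$. This is an $\mathbf M$-free walk in $\mathrm{An}(Y_L)$, so $\lambda_{\rm sep}\le I(X;Y_L\mid\mathbf M)$.

**Step 2: Each crossing is weak.** Let $\mathbf M_i$ be the part of $\mathbf M$ in branch $i$, and put $\iota_i=I(Z^i_{e_{i-1}};Z^i_{e_i}\mid\mathbf M_i)$. Dropping the index $i$, write $V_v=(U_v,Z_v)$ and
$$\gamma_\ell:=I(V_0;Z_\ell\mid Z_1,\dots,Z_{\ell-1}).$$
The process $V$ is a stationary Markov chain, and we argue as is standard for hidden Markov chains [Cover and Thomas, 2006, Section 4.5]. The chain rule gives $\sum_\ell\gamma_\ell\le2\log q$. Also,
$$\gamma_{\ell+1}\le I(V_0,V_1;Z_{\ell+1}\mid Z_2,\dots,Z_\ell)=\gamma_\ell.$$
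Hence $\gamma_\ell\le2\log q/\ell$. With $a=k+1$, the chain rule and the Markov property give
$$\iota_i\le I(V_0,\dots,V_a;\,Z_{L-k},\dots,Z_{L-1}\mid Z_{a+1},\dots,Z_{L-k-1})=\sum_{v=L-k}^{L-1}\gamma_{v-a}=O(1/L).$$

**Step 3: A matrix product.** We may assume that every alphabet has exactly $q\ge2$ symbols. Let $\mu$ be a value of $\mathbf M$, with restrictions $\mu_i$ to the branches. Define
$$P_\mu[x,y]=\mathbb P(X=x,Y_L=y,\mathbf M=\mu),$$
$$T_i(\mu_i)[z,z']=\mathbb P(Z^i_{e_{i-1}}=z,\ Z^i_{e_i}=z',\ \mathbf M_i=\mu_i).$$

The branches are independent by A2. Given all $U^i_0$ and $Z^i_0,\dots,Z^i_{L-1}$, the law of $Y_0,\dots,Y_L$ is a product. Its factors are the law of $Y_0$ given the branches at time 0, and the transitions $p(y_{v+1}\mid y_v,z^1_v,\dots,z^k_v)$. Therefore
$$P_\mu=\pi(\mu)\,B_0T_1B_1\cdots T_kB_k.$$
Here $B_i$ is the transition at $v=e_i$, viewed as a matrix in its unconditioned arguments, with $B_0$ diagonal. Its entries lie in $[0,1]$, so its operator norm is at most $q$. The scalar $\pi(\mu)$ collects the remaining factors. For fixed branch values, summing $\pi(\mu)$ successively over $y_{L-1},\dots,y_0$ gives at most $q^k$, because only $k$ of these variables lack their own factor.

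**Step 4: The losses multiply.** Let $s_1\ge s_2$ be the two largest singular values of a matrix, and put $f=\sqrt{s_1s_2}$. The function $f$ is submultiplicative, since $s_1s_2$ is the operator norm on the second exterior power. Hence
$$\sum_\mu s_2(P_\mu)\le\sum_\mu f(P_\mu)\le q^{2k+1}\prod_{i=1}^k\sum_{\mu_i}f(T_i(\mu_i)).$$

For a nonnegative matrix $T$, let $T^\otimes$ be the product of its row and column sums divided by its total mass, with $0^\otimes=0$. It has rank at most one. With entrywise norms, $s_1(T)\le\|T\|_1$ and $s_2(T)\le\|T-T^\otimes\|_1$. The Cauchy–Schwarz and Pinsker inequalities now give
$$\sum_{\mu_i}f(T_i)\le\Big(\sum_{\mu_i}\|T_i-T_i^\otimes\|_1\Big)^{1/2}\le(2\iota_i)^{1/4}.$$
Thus $\sum_\mu s_2(P_\mu)=O(L^{-k/4})$.

**Step 5: Back to information.** Let $p_\mu=\|P_\mu\|_1>0$. Each entry of $P_\mu-P_\mu^\otimes$ is $1/p_\mu$ times a signed sum of at most $q^2$ minors of order two. Each minor has absolute value at most $s_1s_2\le p_\mu s_2$. So $\theta_\mu:=\|P_\mu-P^\otimes_\mu\|_1/p_\mu$ satisfies
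$$\sum_\mu p_\mu\theta_\mu\le q^4\sum_\mu s_2(P_\mu)=O(L^{-k/4}).$$

The information given $\mathbf M=\mu$ equals $H(P^\otimes_\mu/p_\mu)-H(P_\mu/p_\mu)$. This is $O((\theta_\mu+L^{-k})\log L)$, by the entropy inequality when $\theta_\mu\le1/2$ and by the bound $\log q$ otherwise. Averaging over $\mu$ finishes the proof. □

### A.6 Proof of Theorem 2.9

After centering and rescaling,
$$Z_t=\alpha Z_{t-1}+\epsilon_t,\qquad Y_t=aY_{t-1}+\beta Z_{t-1}+\epsilon'_t,$$
with independent standard Gaussian noises that are independent of the past. Stationarity forces $|\alpha|,|a|<1$.

At interior times of any window, the precision matrix has diagonal entries $1+\alpha^2+\beta^2$ and $1+a^2$. Given any finite set of other variables, $Z_v$ therefore has variance at least $1/(2+\beta^2)$, and $Y_v$ has variance at least $1/2$.

Write $\rho$ for partial correlation given $\mathbf M$, so that
$$1-\rho^2(V,V')=\frac{\mathrm{Var}(V\mid V',\mathbf M)}{\mathrm{Var}(V\mid\mathbf M)}.$$
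Partial correlations multiply along a sequence that is a Markov chain given $\mathbf M$. Both sequences below have this property, since each interior member completes a full time slice together with $\mathbf M$.

**Case 1: $\beta^2\ge1/4$.** Put $s=t-L$ and $\mathbf M=\{Y_{s+1},\dots,Y_{t-1}\}$. As in Appendix A.2, no subset of $\mathbf M$ separates $Y_s$ and $Y_t$. Use the sequence $Y_s,Z_{s+1},\dots,Z_{t-1},Y_t$.

For $s<v\le t-2$, the set $\mathbf M$ determines $\beta Z_v+\epsilon'_{v+1}$. So $\mathrm{Var}(Z_v\mid\mathbf M)\le\beta^{-2}$, and
$$1-\rho^2(Z_v,Z_{v+1})\ge\frac{\beta^2}{2+\beta^2}\ge\frac19.$$
There are $L-2$ such steps, giving $\rho^2(Y_s,Y_t)\le(8/9)^{L-2}$.

**Case 2: $\beta^2<1/4$.** Put $r=\lfloor L/3\rfloor$, $s=t-3r$, and $\mathbf M=\{Y_{t-3j+2},Z_{t-3j}:1\le j\le r\}$. For $v=t,t-3,\dots,s+3$, the segments
$$Y_v\leftarrow Z_{v-1}\leftarrow Z_{v-2}\to Y_{v-1}\leftarrow Y_{v-2}\leftarrow Y_{v-3}$$
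form an $\mathbf M$-free walk in $\mathrm{An}(Y_t)$. So no subset of $\mathbf M$ separates $Y_s$ and $Y_t$. Use the sequence $Y_s,Y_{s+3},\dots,Y_t$.

For each such $v$, both $Y_{v-1}$ and $Z_{v-3}$ lie in $\mathbf M$, and
$$Y_v-aY_{v-1}-\beta\alpha^2Z_{v-3}=\beta\alpha\epsilon_{v-2}+\beta\epsilon_{v-1}+\epsilon'_v.$$
Hence $\mathrm{Var}(Y_v\mid\mathbf M)\le3/2$ and $\rho^2(Y_{v-3},Y_v)\le2/3<(8/9)^3$. Since $3r\ge L-2$, we again have $\rho^2(Y_s,Y_t)\le(8/9)^{L-2}$.

In both cases $\rho^2\le8/9$, so $I(Y_s;Y_t\mid\mathbf M)=-\tfrac12\log(1-\rho^2)\le7\rho^2$. □

Both sets contain the anchor $Y_{t-1}$, and both omit the parent $Z_{t-1}$ and its predecessor $Z_{t-2}$.

## B Limitations and Future Work

**Limitation 1: Margins concern families of tests.** A particular run of MSSD may stop before it reaches the weak tests constructed here. Our bounds limit uniform assumptions on those tests. They are not sample lower bounds for graph recovery by arbitrary algorithms.

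**Limitation 2: The constructions are extremal.** The alphabet size $q_0(\mathcal G)$ is large, and we have not optimized constants in $n$ or $\tau$. The switched-flow process is shown to be faithful only for $L$-tests.

**Future Work.** The exact fixed-alphabet exponents remain open for graphs without a root. In particular, we do not claim that the exponent $k/4$ in Theorem 2.8 is sharp. It is also open which graphs force exponential decay for all Gaussian models.
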